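# Stability in Constrained Hebbian Learning Without Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

Miller and MacKay showed that the stable outcomes of a linear Hebbian rule with a symmetric matrix depend on how a constraint on the weights is enforced. We give short proofs of their stability theorems that use no linearization of the dynamics. For multiplicative enforcement of any smooth constraint transverse to the weight vector, an interior fixed point is stable exactly when it is a principal eigenvector. This follows from a classical cancellation in ratios of eigenvector components. For subtractive enforcement, we take the rule that subtracts a multiple of $\mathbf n$ to conserve $\mathbf n\cdot\mathbf w$. A fixed point is then unstable whenever the matrix, restricted to the unsaturated synapses, has two positive eigenvalues. This follows from one inequality for the distance to the fixed point, which remains valid as synapses reach or leave their limits. It contains both of Miller and MacKay's subtractive theorems for this rule. Their memo words those two theorems for arbitrary constraint surfaces, and we show that in that generality they are false.

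---

A Hebbian rule $\dot{\mathbf w}=\mathbf C\mathbf w$, with $\mathbf C$ symmetric, can be confined to a constraint surface by subtracting a multiple of $\mathbf w$ or a multiple of a fixed vector $\mathbf n$. The main result of Miller and MacKay [8, Theorems 3–5] is that these methods have opposite stability properties. Under the first, a principal eigenvector is stable in the interior of the allowed range of weights. Under the second, given positivity conditions on $\mathbf C$ and conservation of $\mathbf n\cdot\mathbf w$, interior fixed points are unstable and a stable state has at most one unsaturated synapse. Special cases were found earlier by Oja [10] and Linsker [7].

The proofs in [8] study the Jacobian at a fixed point. In the multiplicative case this means computing the spectrum of a nonsymmetric matrix and setting aside the eigenvalue that belongs to the constraint. For Oja's equation a shorter route is known. Ratios of eigenvector components obey linear equations [11], and the equation can be solved explicitly [13]. The scale invariance behind this is also noted informally in [8]. We borrow the ratios, and add only the observation that the transversality hypothesis of [8] makes them coordinates on any constraint surface.

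The subtractive case has a further difficulty: at the weight limits the vector field is discontinuous. The usual alternative to linearization is to view the dynamics as constrained ascent of an energy [8, 12]. (Hahnloser and Seung [3] connect stability with quadratic programming in a related setting, that of threshold-linear networks.) But a fixed point can fail to maximize an energy and still be stable. Absil and Kurdyka [1] show that this happens for smooth gradient flows, and exclude it for analytic ones by means of the Łojasiewicz inequality. We avoid that step by following the squared distance to the fixed point together with the energy. The device is an old one in instability theory [2, 6]. Our contribution is to show that, near a fixed point, the weight limits contribute only a term of favorable sign.

One qualification is necessary. The memo [8] states its subtractive theorems for arbitrary constraint surfaces, and section 1 gives a counterexample to that wording. We prove them for S1, the subtractive rule that the memo formulates and applies. We recall that the journal version [9] makes the same restriction; all theorem numbers cited here are those of the memo. Appendix B deals with the other subtractive constraints that the memo names.

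We begin with examples, then state the theorems and extend the subtractive one to a layer of cells. The two main proofs are given in full in Appendix A.

## 1 Small Examples of the Two Mechanisms

Take two synapses, each limited to $[-2,8]$, with

$$\mathbf C=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad \mathbf n=(1,1)^{\mathrm T}.$$

The eigenvalues are $3\pm2\sqrt2$, both positive.

Under multiplicative decay, the two eigenvector components lose the same fraction of their size per unit time. The decay therefore cancels from the ratio $r$ of the minor to the principal component, and $\dot r=-4\sqrt2\,r$ for every constraint.

Subtractive decay cancels instead from the difference $d=w_1-w_2$, leaving $\dot d=-w_1-3w_2$. The point $(3,-1)^{\mathrm T}$, where $d=4$, is an interior fixed point for each of the following constraints:

$$w_1+w_2=2:\qquad \dot d=d-4, \tag{1}$$

$$w_1+7w_2=-4:\qquad \dot d=-\tfrac12(d-4). \tag{2}$$

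In Eq. 1 the constraint line is perpendicular to $\mathbf n$, and the point repels. In Eq. 2 the line is oblique, and the point attracts with neither synapse saturated.

Eq. 2 satisfies all the hypotheses of Theorems 4 and 5 of [8], so those theorems fail for arbitrary surfaces. Their proofs infer a positive eigenvalue of the Jacobian $\mathbf D$ from an inequality $\mathbf v\cdot\mathbf D\mathbf v>0$. This inference can fail when $\mathbf D$ is not symmetric. Here $\mathbf v=(1,-1)^{\mathrm T}$ gives $\mathbf v\cdot\mathbf D\mathbf v=2$, but the eigenvalues of $\mathbf D$ are $0$ and $-\frac12$.

Finally, take three synapses limited to $[0,8]$, conserve their sum by uniform subtraction, and let

$$\mathbf C=\begin{pmatrix}3&1&3\\1&3&1\\3&1&4\end{pmatrix}.$$

The point $(1,1,0)^{\mathrm T}$ is fixed. At $(1+\eta,1-\eta,0)^{\mathrm T}$, for any small $\eta>0$, the third synapse leaves its limit at speed $4\eta/3$. So a perturbation of two unsaturated synapses need not stay in their plane, or even in the same face of the hypercube. Our proof allows such motion without having to track it.

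## 2 Stability of Fixed Points on a Single Cell

As in [8], $\mathbf C$ has a complete orthonormal set of eigenvectors $\mathbf e^a$ with real eigenvalues $\lambda^a$; that is, $\mathbf C$ is symmetric. Indices $a,b$ label eigenvector components and $i,j$ label synapses. An eigenvector is *principal* if its eigenvalue is the largest.

The weights obey $w_{\min}\le w_i\le w_{\max}$. A synapse at either limit is *saturated*, and a point with no saturated synapse is *interior*. A fixed point $\mathbf w^*$ is *stable* if trajectories that start sufficiently near it on the constraint surface stay within any prescribed distance of it. Otherwise it is *unstable*. We write

$$Q(\mathbf w)=\mathbf w\cdot\mathbf C\mathbf w .$$

### 2.1 Formulation of the two rules

In the interior, multiplicative enforcement is the equation

$$\dot{\mathbf w}=\mathbf C\mathbf w-\gamma(\mathbf w)\mathbf w. \tag{3}$$

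Here $\gamma$ is any locally Lipschitz function for which the flow preserves a $C^1$ hypersurface $\Sigma$. We keep the assumption of [8, Appendix A] that at a fixed point the vector $\mathbf w^*$ is not tangent to $\Sigma$; in particular, $\mathbf w^*\ne\mathbf 0$. Conservation of a nonzero value of $\mathbf n\cdot\mathbf w$ (M1) or of $\mathbf w\cdot\mathbf w$ (M2) is included.

The subtractive rule S1, with the weight limits written explicitly, is

$$\dot{\mathbf w}=\mathbf C\mathbf w-\epsilon\mathbf n-\mathbf h,\qquad \mathbf n\cdot\dot{\mathbf w}=0. \tag{4}$$

The scalar $\epsilon$ maintains the constraint. The vector $\mathbf h$ cancels any drive that would push a saturated synapse past its limit:

$$h_i>0\Rightarrow w_i=w_{\max},\qquad h_i<0\Rightarrow w_i=w_{\min},\qquad h_i\dot w_i=0. \tag{5}$$

A fixed point thus satisfies

$$\mathbf C\mathbf w^*=\epsilon^*\mathbf n+\mathbf h^*, \tag{6}$$

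where $\mathbf h^*$ obeys the same sign conditions. This is the notion of fixed point used in the proof of Theorem 5 of [8].

A trajectory is an absolutely continuous curve in the hypercube that satisfies Eqs. 4–5 at almost every time. Trajectories exist by a standard result [4, 5]: given a Lipschitz vector field on a compact convex polyhedron, every point starts an absolutely continuous curve in the polyhedron, defined for all $t\ge0$, whose velocity is almost everywhere the projection of the field onto the tangent cone. Eqs. 4–5 are the Lagrange conditions for that projection. We use nothing from this theory beyond existence.

### 2.2 The stable states under multiplicative constraints

By Eq. 3, an interior fixed point is an eigenvector with eigenvalue $\gamma(\mathbf w^*)$. Nearby, a point of $\Sigma$ is determined by its direction, and the motion of that direction does not involve $\gamma$. This gives (Appendix A):

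**Theorem 1** *Under Eq. 3, with $\mathbf w^*$ not tangent to $\Sigma$, an interior fixed point $\mathbf w^*$ is stable if and only if it is a principal eigenvector. In that case every nearby trajectory on $\Sigma$ converges exponentially to a principal eigenvector, which is $\mathbf w^*$ itself if the largest eigenvalue is simple.*

This is Theorem 3 of [8]. For a repeated largest eigenvalue, the argument there gives marginal stability of the linearized equation. Theorem 1 gives stability of the equation itself.

### 2.3 The stable states under S1 constraints

Two independent growing directions can always be combined into one that respects the constraint. A small displacement in that direction raises $Q$, and the dynamics never lower it. The surplus in $Q$ then bounds from below the rate at which the squared distance from the fixed point grows. This gives (Appendix A):

**Theorem 2** *Under S1, a fixed point is unstable if $Q$ is positive definite on some two-dimensional space of vectors that vanish at its saturated synapses. In particular:*

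*(a) If $\mathbf C$ has at least two positive eigenvalues, counted with multiplicity, no interior fixed point is stable.*

*(b) If $C_{ii}>0$ and $C_{ii}C_{jj}>C_{ij}^2$ for all $i\ne j$, a stable fixed point has at most one unsaturated synapse.*

Parts (a) and (b) are Theorems 4 and 5 of [8] for S1, with arbitrary $\mathbf n$. The additional hypothesis $C_{ij}C_{ji}>0$ made there is not needed. Part (b) therefore also applies when some inputs, such as those from two eyes, are uncorrelated.

## 3 Subtractive Constraints on a Layer of Cells

Let $\mathbf w$ now list all the synapses of a layer, and let the symmetric matrix $\mathbf C$ include any lateral interactions. Give each output cell $k$ its own S1 constraint, with a vector $\mathbf n_k$ supported on that cell's synapses. The term $\epsilon\mathbf n$ in Eqs. 4 and 6 becomes $\sum_k\epsilon_k\mathbf n_k$.

The proof of Theorem 2 uses only one property of this term: it is perpendicular to every displacement that respects the constraints. A displacement confined to cell $k$ and perpendicular to $\mathbf n_k$ respects all of them. So the same proof applies. If the inequalities in (b) hold for each pair of synapses on a common cell, a stable fixed point has at most one unsaturated synapse per cell, as asserted in [8, Appendix C.2].

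## 4 Discussion

The multiplicative proof consists of the quotient rule and a change of coordinates. It removes the Jacobian, its characteristic polynomial, the assumption in [8] on the eigenvalue transverse to the constraint, and the appeal to linearized stability. Repeated eigenvalues need no separate argument.

The larger saving is in the subtractive case. At an interior point the proof in [8] is easily repaired for S1, because the flow on the constraint plane is affine with a symmetric matrix [8, section 2.3.4]. To carry that repair to the boundary, one must control the release of saturated synapses. To argue from the energy alone, one must exclude trajectories that gain energy and yet remain close to the fixed point. Eq. 9 below makes both tasks unnecessary, and treats interior and boundary fixed points in the same line.

Like the theorems they reprove, these results concern the stability of fixed points. They do not say which stable point is reached from a distant initial condition.

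## A Proofs of the Two Theorems

**Theorem 1** *Under Eq. 3, with $\mathbf w^*$ not tangent to $\Sigma$, an interior fixed point $\mathbf w^*$ is stable if and only if it is a principal eigenvector. In that case every nearby trajectory on $\Sigma$ converges exponentially to a principal eigenvector, which is $\mathbf w^*$ itself if the largest eigenvalue is simple.*

*Proof.* Choose the eigenbasis so that $\mathbf w^*$ is a multiple of $\mathbf e^a$, and put $r_b=w_b/w_a$ for $b\ne a$. The differential of $\mathbf w\mapsto(r_b)$ at $\mathbf w^*$ vanishes only along $\mathbf w^*$, which is not tangent to $\Sigma$. By the inverse function theorem, the $r_b$ are $C^1$ coordinates on $\Sigma$ near $\mathbf w^*$, with origin $\mathbf w^*$. In these coordinates Eq. 3 is exactly

$$\dot r_b=(\lambda^b-\gamma)r_b-(\lambda^a-\gamma)r_b=(\lambda^b-\lambda^a)\,r_b. \tag{7}$$

If some $\lambda^b>\lambda^a$, any nonzero $r_b$ grows exponentially, so $\mathbf w^*$ is unstable. Otherwise $r_b$ is constant when $\lambda^b=\lambda^a$ and decays exponentially when $\lambda^b<\lambda^a$. This gives stability and the stated convergence. •

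**Theorem 2** *Under S1, a fixed point is unstable if $Q$ is positive definite on some two-dimensional space of vectors that vanish at its saturated synapses. In particular, (a) and (b) of section 2.3 hold.*

*Proof.* Call the fixed point $\mathbf w^*$. The given space contains arbitrarily short vectors $\mathbf v\ne\mathbf 0$ with $\mathbf v\cdot\mathbf n=0$. Start a trajectory at the allowed point $\mathbf w^*+\mathbf v$. By Eq. 6, $\mathbf v\cdot\mathbf C\mathbf w^*=0$, so $Q$ starts at $Q(\mathbf w^*)+Q(\mathbf v)$. Since $\dot{\mathbf w}$ is perpendicular to $\mathbf n$ and $\mathbf h$,

$$\tfrac{d}{dt}Q(\mathbf w)=2\,\dot{\mathbf w}\cdot\mathbf C\mathbf w=2|\dot{\mathbf w}|^2\ge0. \tag{8}$$

Put $\mathbf x=\mathbf w-\mathbf w^*$, so that $\mathbf x\cdot\mathbf n=0$. A synapse saturated in $\mathbf w^*$ can only be displaced inward, so $\mathbf x\cdot\mathbf C\mathbf w^*=\mathbf x\cdot\mathbf h^*\le0$.

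Let $\rho$ be the smallest nonzero distance from any $w_i^*$ to a weight limit. While $|\mathbf x|<\rho$, every synapse saturated in $\mathbf w$ has $x_i=0$, so $\mathbf x\cdot\mathbf h=0$. Hence, at almost every such time,

$$\tfrac12\tfrac{d}{dt}|\mathbf x|^2=\mathbf x\cdot\mathbf C\mathbf w\ \ge\ \mathbf x\cdot\mathbf C(\mathbf w+\mathbf w^*)=Q(\mathbf w)-Q(\mathbf w^*)\ \ge\ Q(\mathbf v)>0. \tag{9}$$

Thus $|\mathbf x|$ reaches $\rho$ in finite time, however short $\mathbf v$ is, and $\mathbf w^*$ is unstable.

For (a), use the span of two orthogonal eigenvectors with positive eigenvalues. For (b), suppose that synapses $i$ and $j$ are both unsaturated, and use their coordinate plane. The hypotheses say exactly that $Q$ is positive definite there. •

## B Subtractive Constraints on Other Surfaces

Two further subtractive constraints appear in [8, footnotes 4 and 5]: an oblique hyperplane (S1′) and a sphere (S2). We determine here which parts of Theorem 2 survive for them. Appendix A does not depend on this material.

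### B.1 Oblique hyperplanes

Eq. 2 refutes both (a) and (b) for S1′. In fact (a) fails for every oblique orientation, so among hyperplanes the restriction to S1 cannot be relaxed.

**Theorem 3** *Suppose that $\mathbf c\cdot\mathbf n\ne0$ and that $\mathbf c$ is not parallel to $\mathbf n$. There is a symmetric $\mathbf C$ with two positive eigenvalues for which the dynamics $\dot{\mathbf w}=\mathbf C\mathbf w-\epsilon\mathbf n$, conserving $\mathbf c\cdot\mathbf w$, have a stable fixed point on each constraint plane. This point is interior if the weight limits are wide enough.*

*Proof.* In the plane spanned by $\mathbf n$ and $\mathbf c$, choose $\mathbf u\perp\mathbf n$ and $\mathbf v\perp\mathbf c$ with $\mathbf u\cdot\mathbf v=1$. The hypotheses make this possible and make $\mathbf u,\mathbf v$ independent. Define a positive definite $\mathbf C$ on this plane by $Q(\mathbf u)=Q(\mathbf v)=2$ and $\mathbf u\cdot\mathbf C\mathbf v=-1$. On the orthogonal complement let $\mathbf C$ be minus the identity.

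Write points of a constraint plane as $\mathbf p+s\mathbf v+\mathbf z$, where $\mathbf p$ is a fixed multiple of $\mathbf c$ and $\mathbf z$ lies in that complement. Then $\dot{\mathbf z}=-\mathbf z$, and the dot product of the dynamics with $\mathbf u$ gives $\dot s=\mathbf u\cdot\mathbf C\mathbf p-s$. These equations have a stable fixed point. •

### B.2 Spheres

Under S2 the conserved quantity is $\mathbf w\cdot\mathbf w$, so in the interior $\epsilon=Q(\mathbf w)/(\mathbf n\cdot\mathbf w)$. Part (a) survives, by the same two derivatives as before.

**Theorem 4** *Under S2, if $\mathbf C$ has at least two positive eigenvalues, every interior fixed point with $\mathbf n\cdot\mathbf w^*\ne0$ is unstable.*

*Proof.* Put $\mathbf L=\mathbf C-\epsilon^*\mathbf n\mathbf n^{\mathrm T}/(\mathbf n\cdot\mathbf w^*)$. This matrix is symmetric and $\mathbf L\mathbf w^*=\mathbf 0$. With $\mathbf x=\mathbf w-\mathbf w^*$ and $q=\mathbf w\cdot\mathbf L\mathbf w=\mathbf x\cdot\mathbf L\mathbf x$, the dynamics become $\dot{\mathbf x}=\mathbf L\mathbf x-q\,\mathbf n/(\mathbf n\cdot\mathbf w)$. Using $|q|\le|\mathbf x||\mathbf L\mathbf x|$, we obtain

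$$\tfrac12\dot q\ge|\mathbf L\mathbf x|^2\Big(1-\frac{|\mathbf n||\mathbf x|}{|\mathbf n\cdot\mathbf w|}\Big),\qquad \tfrac12\tfrac{d}{dt}|\mathbf x|^2=q\Big(1-\frac{\mathbf n\cdot\mathbf x}{\mathbf n\cdot\mathbf w}\Big).$$

Both factors in parentheses exceed $\frac12$ in a small ball about $\mathbf w^*$. As in Theorem 2(a), choose an arbitrarily short $\mathbf v\perp\mathbf n$ with $Q(\mathbf v)>0$. Start at $\mathbf w^*+\mathbf v$, rescaled to lie on the sphere. There $q$ is a positive multiple of $Q(\mathbf v)$. Inside the ball $q$ cannot decrease, so $\frac{d}{dt}|\mathbf x|^2\ge q(0)>0$ and the trajectory leaves the ball. •

Part (b) fails for S2. Take limits $[0,11]$, $\mathbf n=(1,1,1)^{\mathrm T}$, and

$$\mathbf C=\begin{pmatrix}1&2&3\\2&5&1\\3&1&10\end{pmatrix},\qquad \mathbf w^*=\begin{pmatrix}1\\7\\11\end{pmatrix},\qquad \mathbf C\mathbf w^*=\begin{pmatrix}48\\48\\120\end{pmatrix}.$$

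The matrix satisfies the hypotheses of Theorem 5 of [8], and $\mathbf w^*$ is a fixed point with two unsaturated synapses.

At nearby points with $w_3<11$, $\epsilon$ is close to $1704/19<90$, so $\dot w_3>29$. Thus $w_3$ returns to its limit and stays there, while the other weights move by at most a constant times the initial displacement.

The remaining motion is on the circle $w_1^2+w_2^2=50$. There $d=w_1-w_2$ is a local coordinate, and $\dot d=22-w_1-3w_2$. Along the tangent $(7,-1)$ at the fixed point, $d$ changes at rate $8$ and $\dot d$ at rate $-4$. So $\dot d$ is a decreasing function of $d$ near its zero, and $\mathbf w^*$ is stable.

## References

[1] P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems Control Lett.*, 55:573–577, 2006.

[2] N.G. Chetaev. *The Stability of Motion.* Pergamon Press, 1961.

[3] R.H.R. Hahnloser and H.S. Seung. Permitted and forbidden sets in symmetric threshold-linear networks. In *Advances in Neural Information Processing Systems 13*, 2001.

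[4] A. Hauswirth, S. Bolognani, and F. Dörfler. Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization. arXiv:1809.04831, 2018.

[5] C. Henry. An existence theorem for a class of differential equations with multivalued right-hand side. *J. Math. Anal. Appl.*, 41:179–186, 1973.

[6] H.A. Levine. Some nonexistence and instability theorems for solutions of formally parabolic equations of the form $Pu_t=-Au+\mathcal F(u)$. *Arch. Rational Mech. Anal.*, 51:371–386, 1973.

[7] R. Linsker. From basic network principles to neural architecture (series). *Proc. Natl. Acad. Sci. USA*, 83:7508–7512, 8390–8394, 8779–8783, 1986.

[8] K.D. Miller and D.J.C. MacKay. The role of constraints in Hebbian learning. CNS Memo 19, California Institute of Technology, 1992; correction appended 1995.

[9] K.D. Miller and D.J.C. MacKay. The role of constraints in Hebbian learning. *Neural Comput.*, 6:100–126, 1994.

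[10] E. Oja. A simplified neuron model as a principal component analyzer. *J. Math. Biol.*, 15:267–273, 1982.

[11] E. Oja and J. Karhunen. On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. *J. Math. Anal. Appl.*, 106:69–84, 1985.

[12] L. Wiskott and T.J. Sejnowski. Constrained optimization for neural map formation: A unifying framework for weight growth and normalization. *Neural Comput.*, 10:671–716, 1998.

[13] J.L. Wyatt, Jr. and I.M. Elfadel. Time-domain solutions of Oja's equations. *Neural Comput.*, 7:915–922, 1995.
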